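# FINITE ELEMENT ERROR ESTIMATES FOR PLANE FREE MATERIAL OPTIMIZATION ON SQUARE MESHES

Claude

*Autonomous unpublished manuscript*

*Abstract.* The single-load free material problem with unilateral contact is discretized by bilinear displacements and piecewise constant designs on a uniform square mesh of size $h$. The body is a polygon with sides parallel to the axes, the gap function is Lipschitz, and certain junctions of boundary conditions are excluded. The optimal potential energy is then approximated with error $O(h)$ for tractions that are piecewise in $H^s$, $s>0$, and with error $O(h|\log h|)$ for tractions in $L^2$. The squared strain error obeys the same bounds, with a weight that is positive almost everywhere in the material. Void is allowed, and neither smoothness nor uniqueness of the solution is assumed. Examples show that the exponents of $h$ and of the logarithm are best possible.

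*Keywords*: material optimization, variable thickness sheet, unilateral contact, finite elements, error estimates

*MSC 2020*: 65N30, 65N15, 74P05, 74M15

## 0. Introduction

In free material optimization the elasticity tensor at every point of a body is a design variable (cf. [3], [17]). For a single load the task reduces to a saddle-point problem for the displacement and the trace $\varrho$ of that tensor. Mach [11, Theorem 4.2] proved, under abstract approximation assumptions, that a subsequence of discrete solutions converges weakly to a saddle-point and that the potential energies converge. He verified these assumptions for bilinear displacements and piecewise constant designs on squares. His argument follows that of Petersson and Haslinger [16] for sheets of variable thickness. It rests on compactness and gives no rate.

Petersson [15] obtained strong convergence of thicknesses for nine-node elements, provided that the optimal stress is regular and biaxial. Convergence with state constraints was studied in [9], and results for regularized topology optimization are surveyed in [14]. We know of no order of convergence for the present problem under hypotheses on the data alone.

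The difficulty appears when $\varrho$ is eliminated. The resulting energy density vanishes on a ball and has a kink on its boundary, and the strain lies on this kink wherever the design is intermediate. Rates for convex minimization such as those in [1], [4] require smoothness of the primal or dual solution. Here the optimal stress need not even be weakly differentiable (cf. Sec. 6.2).

This article treats the square-mesh discretization of [11, Sec. 5] under Assumption A below. Theorem 5.1 bounds the energy error and a weighted squared strain error by $Ch$ for tractions piecewise in $H^s$, $s>0$, and by $Ch(1+|\log h|)$ for all tractions in $L^2$. It applies to every exact and every discrete solution. Sec. 6 shows that the exponents cannot be improved. Strong convergence of the designs is not asserted.

The proof mollifies displacements with a radius comparable to $h^{2/3}d^{1/3}$, where $d$ is the distance to the boundary. The gap in Jensen's inequality absorbs the leading interpolation error. What remains is a relative error $(h/d)^{4/3}$, whose integral over $\{d>h\}$ is $O(h)$.

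Several tools come from earlier work. Mollification before interpolation is used for total variation problems in [2], [20], and variable radii are studied in [10]. The regularity proof adapts the linearization at infinity of Chipot and Evans [6] and the translations of Savaré [18]. The contact term is handled by positivity-preserving nodal averages as in [5], and by a local alternative between pressure and gap in the spirit of Drouet and Hild [8].

## 1. Mathematical formulation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain whose closure is a union of unit squares of the lattice $\mathbb Z^2$. Its boundary $\Gamma$, with outer normal $n$, consists of unit segments, called *edges*. Their endpoints are *vertices*, and a vertex joining perpendicular edges is a *corner*. Each edge is *clamped*, *loaded* (possibly by zero traction), or a *contact* edge. The corresponding parts of $\Gamma$ are $\Gamma_0,\Gamma_f,\Gamma_c$. A traction $f\in[L^2(\Gamma_f)]^2$, a gap function $g$ on $\overline\Gamma_c$ and a number $\overline V>0$ are given.

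**Assumption A.**

(i) At least one edge is clamped.

(ii) No contact edge touches a clamped edge or a perpendicular contact edge.

(iii) The two edges at a re-entrant corner are both clamped or both loaded.

(iv) The function $g$ is Lipschitz continuous.

This assumption is in force throughout. For $0<t\le1$ put
$$\Lambda(t):=\begin{cases}1&\text{if, for some }s>0,\ f\in H^s\text{ on each loaded edge},\\(1+|\log t|)^{1/2}&\text{otherwise.}\end{cases}$$

The strain of $v$ is $e_v:=\frac12(\nabla v+\nabla v^T)$. A dot is the Euclidean product of vectors or matrices, and $a\odot b:=\frac12(ab^T+ba^T)$. The symbols $\|\cdot\|_X$ and $\langle\cdot\rangle_X$ denote the $L^2(X)$ norm and the mean over $X$. Positive constants $c,C$ depend only on the data.

### 1.1. Optimal design

The pointwise bound on the trace is normalized to 1. Let
$$V:=\{v\in[H^1(\Omega)]^2:\ v=0\text{ on }\Gamma_0\},\qquad K:=\{v\in V:\ v\cdot n\le g\text{ on }\Gamma_c\},$$
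$$U_{\rm ad}:=\Big\{\varrho\in L^\infty(\Omega):\ 0\le\varrho\le1,\ \int_\Omega\varrho\le\overline V\Big\},$$
$$\Pi(\varrho,v):=\frac12\int_\Omega\varrho|e_v|^2-\ell(v),\qquad \ell(v):=\int_{\Gamma_f}f\cdot v.$$
By [11, Sec. 3], the free material problem reduces to finding $(\tilde\varrho,\tilde u)\in U_{\rm ad}\times K$ with
$$\Pi(\varrho,\tilde u)\le\tilde\Pi:=\Pi(\tilde\varrho,\tilde u)\le\Pi(\tilde\varrho,v)\quad\text{for all }(\varrho,v)\in U_{\rm ad}\times K.\tag{1.1}$$
By A(ii) there is a smooth $\psi\in V$ with $\psi\cdot n=1$ on $\Gamma_c$. In particular, $K\neq\emptyset$.

### 1.2. Discretization

Let $1/h$ be an integer, and divide $\overline\Omega$ into closed mesh squares $T$ of side $h$. Let $V_h\subset V$ consist of the continuous piecewise bilinear fields, and let $K_h\subset V_h$ be defined by $v_h\cdot n\le g$ at the nodes of $\overline\Gamma_c$. Let $U_{{\rm ad},h}$ consist of the piecewise constant elements of $U_{\rm ad}$. Nodal interpolation is denoted by $I_h$, and averaging over each square by $P_h$.

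A discrete solution is a saddle-point $(\tilde\varrho_h,\tilde u_h)$ of $\Pi$ on $U_{{\rm ad},h}\times K_h$. Its value is denoted by $\tilde\Pi_h$. Exact and discrete saddle-points exist (cf. [11, Theorems 2.1 and 4.1]).

## 2. Elimination of the design variable

For $0\le q\in L^1(\Omega)$, Lagrange duality for the integral constraint gives
$$\max_{\varrho\in U_{\rm ad}}\int_\Omega\varrho q=\min_{\mu\ge0}\Big\{\mu\overline V+\int_\Omega(q-\mu)_+\Big\}.$$
A minimizing multiplier satisfies $\mu\overline V\le\int q$, and every maximizer satisfies $\varrho(q-\mu)=(q-\mu)_+$. With $q_v:=\frac12P_h|e_v|^2$ it follows that
$$F_h(v):=\max_{\varrho_h\in U_{{\rm ad},h}}\Pi(\varrho_h,v)=\min_{\mu\ge0}\Big\{\mu\overline V+\int_\Omega(q_v-\mu)_+\Big\}-\ell(v).\tag{2.1}$$
The functional $F_h$ is convex, and $\tilde\Pi_h=F_h(\tilde u_h)=\min_{K_h}F_h$. A constant design and Korn's inequality give $F_h(v)\ge c\|v\|_V^2-C$. Comparison with $-CI_h\psi\in K_h$ yields $\|\tilde u_h\|_V\le C$. Likewise $\|\tilde u\|_V\le C$.

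Fix a solution of (1.1). Until the end of Sec. 5 write
$$\varrho:=\tilde\varrho,\qquad u:=\tilde u,\qquad e:=e_u,\qquad\sigma:=\varrho e.$$
Let $\lambda$ be a multiplier for $q=\frac12|e|^2$. Choose a constant $\gamma$ such that $\gamma^2/2$ bounds $\lambda$ and the multipliers for all $q_{\tilde u_h}$. Then
$$\varrho=1\ \text{ where }|e|>\gamma,\qquad|\sigma-e|\le\gamma,\qquad\tilde\varrho_h=1\ \text{ where }P_h|e_{\tilde u_h}|^2>\gamma^2.\tag{2.2}$$

For symmetric matrices $b$ define
$$W(b):=(\tfrac12|b|^2-\lambda)_+,\qquad D(b):=W(b)-W(e)-\sigma\cdot(b-e),$$
and put $J(v):=\int_\Omega W(e_v)-\ell(v)$. Thus $\tilde\Pi=\lambda\overline V+J(u)$.

We have $W(b)\ge\varrho(\frac12|b|^2-\lambda)$, with equality at $b=e$, so $D\ge0$. Since $0\le\frac12|b|^2-W(b)\le\lambda$, (2.2) gives
$$\tfrac14|b-e|^2-C\le D(b)\le|b-e|^2+C,\qquad D(b)\le C|b-e|^2\ \text{ where }|e|>\gamma+1.\tag{2.3}$$
For the last inequality, note that at such points $D(b)=\frac12|b-e|^2$ if $|b-e|\le1$.

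The contact reaction is the functional $\mathcal R(v):=\ell(v)-\int_\Omega\sigma\cdot e_v$ on $V$. By (1.1), $\mathcal R(v-u)\le0$ for $v\in K$. Hence $\operatorname{div}\sigma=0$. Moreover, for $v\in V$ and $t\ge0$, the following conditions on $\Gamma_c$ have the stated consequences:
$$\begin{aligned}v\cdot n\ge0&\ \Longrightarrow\ \mathcal R(v)\ge0,\\ |v\cdot n|\le g-u\cdot n&\ \Longrightarrow\ \mathcal R(v)=0,\\ v\cdot n\le g+t&\ \Longrightarrow\ \mathcal R(v-u)\le t\mathcal R(\psi)\le Ct.\end{aligned}\tag{2.4}$$
Finally, $J(v)-J(u)=\int_\Omega D(e_v)-\mathcal R(v-u)$. So if $v\cdot n\le g+Ct$ on $\Gamma_c$ and $X\subset\Omega$ is measurable, then
$$\tfrac14\|e_v-e\|_X^2\le J(v)-J(u)+C(|X|+t).\tag{2.5}$$

## 3. Regularity of a solution

### 3.1. Interior points

The identity $\partial_j\partial_kw_i=\partial_j(e_w)_{ik}+\partial_k(e_w)_{ij}-\partial_i(e_w)_{jk}$ gives $|\nabla^{k+1}w|\le C|\nabla^ke_w|$ for $k=1,2$. If $\operatorname{div}e_w=0$ in a ball $B(x,r)$, then $e_w$ is biharmonic. The interior estimate for biharmonic functions then gives, for every constant $b$,
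$$\sup_{B(x,r/2)}|\nabla^2w|\le Cr^{-2}\|e_w-b\|_{B(x,r)}.\tag{3.1}$$

**Lemma 3.1.** *Let $y$ be a Lebesgue point of $e$ with $|e(y)|\le\gamma+1$, and let $B=B(y,r)\subset\Omega$. Then*
$$|\langle e\rangle_B|\le C\big(1+r^{-1}\|e-\langle e\rangle_B\|_B\big).$$

*Proof.* For $0<\theta<1/2$ put $B_k:=B(y,\theta^kr)$, $b_k:=\langle e\rangle_{B_k}$ and $o_k:=\langle|e-b_k|^2\rangle_{B_k}^{1/2}$. Let $w\in u+[H^1_0(B_k)]^2$ solve $\operatorname{div}e_w=0$. Testing with $u-w$ gives
$$\|e-e_w\|_{B_k}\le\|e-\sigma\|_{B_k},\qquad\|e_w-b_k\|_{B_k}\le\|e-b_k\|_{B_k}.$$
If $|b_k|\ge M>\gamma+1$, then $|e-\sigma|\le\gamma|e-b_k|/(M-\gamma)$ by (2.2). In that case (3.1) yields
$$o_{k+1}\le\Big(C\theta+\frac{\gamma}{\theta(M-\gamma)}\Big)o_k.$$
Choose $\theta$ and then $M$ so that the factor is at most $1/2$. Since $b_k\to e(y)$, there is a first index with $|b_k|<M$. Summing $|b_{j+1}-b_j|\le o_j/\theta$ up to that index gives $|b_0|\le M+2o_0/\theta$. □

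### 3.2. Boundary points

For $x\in\Gamma$ and $r\le1/4$ define a patch $Q(x,r)$ as follows. If a corner $P$ satisfies $|x-P|<r$, it is $\Omega\cap(P+(-2r,2r)^2)$. Otherwise it is the half-square $\Omega\cap(x+(-r,r)^2)$. For $r>1/4$ let $Q(x,r):=\Omega$. The patch contains $\Omega\cap B(x,r)$ and increases with $r$, and $Q(x,r)\subset Q(y,5r)$ if $|x-y|\le r$. Put
$$o(x,r):=r^{-1}\min_b\|e-b\|_{Q(x,r)},\qquad N(t):=1+\sup_{r\ge t}\|o(\cdot,r)\|_\Gamma<\infty.$$

Up to similarity the patches have finitely many shapes. The Korn, Poincaré and trace inequalities (cf. [13]) therefore provide affine maps $a=a_{x,r}$ with
$$\|\nabla(u-a)\|_{Q(x,r)}+r^{-1}\|u-a\|_{Q(x,r)}+r^{-1/2}\|u-a\|_I\le Cr\,o(x,r)\tag{3.2}$$
for every axis-parallel segment $I\subset\overline{Q(x,r)}$.

If $r\le1$, the points $x_i\in\Gamma$ are $r$-separated, and $M\ge1$ is fixed, then
$$r\sum_i\big(1+o(x_i,Mr)\big)^2\le C_MN(r)^2,\qquad\|\nabla u\|_{Q(x,r)}^2\le CrN(r)^2.\tag{3.3}$$
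The first bound follows by integrating $o(x_i,Mr)\le5o(y,5Mr)$ over $y\in\Gamma\cap B(x_i,r/2)$. It gives $|\nabla a_{x,r}-\nabla a_{x,5r}|\le Co(x,5r)\le Cr^{-1/2}N(r)$. Summation over the radii $5^jr\le1$ shows that $|\nabla a_{x,r}|\le Cr^{-1/2}N(r)$, and the second bound follows.

For $r\le t\le1/4$, Fubini's theorem gives $r\|o(\cdot,r)\|^2_{\Gamma\cap B(y,t)}\le Ct^2o(y,5t)^2$. Integration in $y$ shows that $sN(s)^2\le CtN(t)^2$ for $s\le t$. Consequently $\Phi(t):=t\Lambda(t)N(t)$ satisfies
$$t\le\Phi(t),\qquad\Phi(s)\le C\Phi(t)\quad\text{for }s\le2t\le1/4.\tag{3.4}$$

The following unit vectors $\nu$ are called *admissible* at a vertex $P$.

* If $P$ is not a corner, $\nu$ is tangent to $\Gamma$. When the two edges have different types, it points from the loaded edge to the other one.
* If $P$ is a corner, each non-contact edge $\Sigma$ at $P$ supplies one vector: its inner normal if $\Sigma$ is loaded, its outer normal if $\Sigma$ is clamped.

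Extend $u$ and $e$ by zero, and put $u^t:=u(\cdot+t\nu)$, $e^t:=e(\cdot+t\nu)$. Let $\Omega^P:=\Omega\cap(P+(-0.8,0.8)^2)$. Let $\Sigma_t\subset\Omega$ be the rectangle of width $t$ along an edge $\Sigma$.

**Lemma 3.2.** *Let $\nu$ be admissible at $P$, let $t\le1/20$, and let $X\subset\Omega^P$ be measurable. Then*
$$\|e^t-e\|_X^2\le C(|X|+\Phi(t)).\tag{3.5}$$
*If $P$ is a corner and $\Sigma$ is a non-contact edge at $P$, then*
$$\|e\|^2_{\Sigma_t\cap\Omega^P}\le C\Phi(t).\tag{3.6}$$

*Proof. Step 1.* Take a smooth cutoff $0\le\zeta\le1$, equal to 1 on $\Omega^P$ and supported in $P+(-0.9,0.9)^2$. Put $v:=u+\zeta(u^t-u)$.

For $x\in\Omega\cap\operatorname{supp}\zeta$, the segment $[x,x+t\nu]$ can leave $\Omega$ only through a clamped edge. Within $\operatorname{supp}\zeta$, points of $\Gamma_0$ are moved into $\overline\Gamma_0$ or out of $\overline\Omega$, and points of $\Gamma_c$ are moved into $\overline\Gamma_c$. These facts follow from A(ii) and A(iii). Therefore $v\in V$, $v\cdot n\le g+Ct$ on $\Gamma_c$, and
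$$e_v=(1-\zeta)e+\zeta e^t+\nabla\zeta\odot(u^t-u),$$
where the last term has $L^2$ norm at most $Ct$.

Let $X_t:=\Sigma_t$ if $\nu$ is the inner normal of a loaded edge $\Sigma$ at $P$, and $X_t:=\emptyset$ otherwise. The set $\Omega+t\nu$ misses $X_t$. Convexity of $W$, the bound $|W(b)-W(b')|\le(|b|+|b'|)|b-b'|$ and a change of variables give
$$J(v)-J(u)\le Ct-\frac12\int_{X_t}\zeta|e|^2-\ell(\zeta(u^t-u)).\tag{3.7}$$

*Step 2.* Consider a loaded edge $\Sigma'$ at $P$, with unit tangent $\tau$. Put $r_j:=2^{-j}$ and choose $k$ with $t\le r_k<2t$. Let $w_j$ be the continuous piecewise affine function on the partition of $\Sigma'$ with step $r_j$ whose value at each partition point $x$ is $a_{x,r_j}(x)$.

Let $I$ be an interval of this partition, with endpoint $x$. By (3.2), $w_j$ and, for $j\ge1$, $w_{j-1}$ differ on $I$ from $a_I:=a_{x,10r_j}$ by at most $Cr_jo_I$, where $o_I:=o(x,10r_j)$. Hence
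$$|\partial_\tau w_j-\partial_\tau a_I|\le Co_I\quad\text{on }I.\tag{3.8}$$
By (3.3), the functions $\delta_0:=w_0$ and $\delta_j:=w_j-w_{j-1}$ satisfy $\|\delta_j\|_{\Sigma'}\le Cr_jN(t)$ for $j\le k$.

Let $\varphi$ be a component of $\zeta f$ and let $\varphi=\sum_{i\ge0}\varphi_i$ be its Haar expansion, with $\varphi_i$ constant on the intervals of length $r_i$. The integral of $\varphi_i\partial_\tau\delta_j$ vanishes for $i>j$. For $i\le j$, integration over those intervals and the Cauchy inequality give
$$\Big|\int_{\Sigma'}\varphi_i\partial_\tau\delta_j\Big|\le Cr_i^{-1/2}\|\varphi_i\|_{\Sigma'}\,r_j^{-1/2}\|\delta_j\|_{\Sigma'}\le C2^{(i-j)/2}\|\varphi_i\|_{\Sigma'}N(t).$$
By orthogonality, $\sum_{i\le k}\|\varphi_i\|_{\Sigma'}\le C\sqrt{k+1}$. If $f\in H^s(\Sigma')$ with $0<s<1$, then $\|\varphi_i\|_{\Sigma'}\le Cr_i^s$. In both cases
$$\Big|\int_{\Sigma'}\varphi\,\partial_\tau w_k\Big|\le C\Lambda(t)N(t).\tag{3.9}$$

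*Step 3.* Suppose that $\Sigma'$ is parallel to $\nu$, and take $\tau=\nu$. On an interval $I$ of length $r_k$ with $I+t\nu\subset\overline\Omega$, (3.2) and (3.8) give
$$\|u^t-u-t\partial_\tau w_k\|_I\le Ct^{3/2}o_I.$$
At most one interval, adjacent to $P$, is shifted out of $\overline\Omega$. There the left side is at most $CtN(t)$, by the trace inequality for the zero extension across the clamped edge and the second bound in (3.3). Hence $\|u^t-u-t\partial_\tau w_k\|_{\Sigma'}\le CtN(t)$.

Otherwise $\nu$ is the inner normal of $\Sigma'$. Integrate the identity
$$\partial_\nu u=(\nu\cdot e\nu)\nu+(2\tau\cdot e\nu-\nu\cdot\partial_\tau u)\tau$$
in the direction $\nu$. At $x\in\Sigma'$ this gives
$$|u^t-u+t(\nu\cdot\partial_\tau w_k)\tau|\le3\int_0^t|e(x+s\nu)|\,ds+\int_0^t|\partial_\tau u(x+s\nu)-\partial_\tau w_k(x)|\,ds.$$
The last term has $L^2(\Sigma')$ norm at most $CtN(t)$, by (3.2), (3.8) and (3.3).

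Together with (3.9) and Young's inequality, the two cases give
$$|\ell(\zeta(u^t-u))|\le C\Phi(t)+\frac14\int_{X_t}\zeta|e|^2.$$

*Step 4.* Inserting this into (3.7) and using (2.5), we obtain
$$\|e^t-e\|_X^2+\int_{X_t}\zeta|e|^2\le C(|X|+\Phi(t)).$$
This proves (3.5), and (3.6) for a loaded edge. For a clamped edge take $X=\Sigma_t\cap\Omega^P$, where $e^t=0$. □

**Proposition 3.1.** *$N(t)\le C\Lambda(t)$ for $0<t\le1$.*

*Proof. Step 1.* Let $r\le1/40$ and let $P$ be a corner. If $P$ is convex, $Q(P,r)$ lies in $\Sigma_{2r}$ for a non-contact edge $\Sigma$. If $P$ is re-entrant, the patch consists of three squares. Two lie in such rectangles, and the third is a translate of one of them by $\pm2r\nu$ with $\nu$ admissible. So Lemma 3.2 and (3.4) give
$$\|e\|^2_{Q(P,r)}\le C\Phi(r).\tag{3.10}$$

*Step 2.* Let $\Gamma^r$ be the set of $x\in\Gamma$ at distance at least $r$ from the corners. For such $x$ let $r\beta(x)$ be the $L^2(Q(x,r))$ distance of $e$ from the fields depending only on the normal coordinate. Let $P$ be a nearest vertex and $\Sigma$ an edge containing $x$.

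If $P$ is a corner and $\Sigma$ is not a contact edge, use $r\beta(x)\le\|e\|_{Q(x,r)}$ and (3.6). In all other cases some admissible $\nu$ is parallel to $\Sigma$, and
$$\beta(x)^2\le Cr^{-3}\int_0^{2r}\|e^s-e\|^2_{Q(x,r)}\,ds.$$
Then use (3.5) on the part of $\Omega^P$ within distance $r$ of $\Gamma$. Integration in $x$ and (3.4) give
$$\|\beta\|^2_{\Gamma^r}\le C\Lambda(r)N(r).\tag{3.11}$$

*Step 3.* For $x\in\Gamma^r$, rescale $Q(x,r)$ to $R=(-1,1)\times(0,1)$, keeping the values of $e$ and $\sigma$. Fix $0\le\phi\in C_c^\infty(-1,1)$ with integral 1, and denote by a hat the average in $x_1$ against $\phi$. Then $\|e-\hat e\|_R\le C\beta$, $\|\sigma-\hat e\|_R\le C(1+\beta)$ and $|\hat\sigma-\hat e|\le\gamma$.

Equilibrium and the compatibility relation $\partial_2^2e_{11}+\partial_1^2e_{22}=2\partial_1\partial_2e_{12}$ give, in distributions,
$$\hat\sigma_{i2}'=\int\phi'(\sigma_{i1}-\hat e_{i1})\,dx_1,$$
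$$\hat e_{11}''=-2\Big(\int\phi'(e_{12}-\hat e_{12})\,dx_1\Big)'-\int\phi''(e_{22}-\hat e_{22})\,dx_1.$$
Integration in $x_2$ produces an affine matrix field $A$ with $\|e-A\|_R\le C(1+\beta)$. Its gradient is bounded by $C(o(x,r)+1+\beta)$. Comparing $e$ with $A(0)$ on $\theta R$, $0<\theta<1$, we find
$$o(x,\theta r)\le C_0\theta\,o(x,r)+C\theta^{-1}(1+\beta(x)).$$

*Step 4.* Fix $\theta$ with $C_0\theta\le1/2$. Use (3.11) on $\Gamma^r$, and (3.10) on its complement, whose length is at most $Cr$. This gives
$$\|o(\cdot,\theta r)\|_\Gamma\le\tfrac12\|o(\cdot,r)\|_\Gamma+C(\Lambda(r)N(r))^{1/2}.$$
For radii above $\theta/40$ the oscillation is bounded by $C$. Since $\Lambda$ and $N$ are nonincreasing, it follows that $N(t)\le C+\frac12N(t)+C(\Lambda(t)N(t))^{1/2}$. This proves the claim. □

## 4. Mollification with variable radius

Let $d(x):=\operatorname{dist}(x,\Gamma)$. There is a smooth function $d_*$ on $\Omega$, comparable to $d$, with $|\nabla^kd_*|\le C_kd^{1-k}$ (cf. [19, Ch. VI]). Put
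$$\varepsilon:=h^{2/3}d_*^{1/3},\qquad\vartheta:=(h/d)^{2/3},\qquad\Omega_L:=\{x\in\Omega:\ d(x)>Lh\}.$$
Both $\varepsilon/d$ and $h^2/\varepsilon^2$ are comparable to $\vartheta$, and $|\nabla^k\varepsilon|\le C_k\vartheta d^{1-k}$.

We choose $L$ large, independently of $h$. Then $\vartheta$ is small in $\Omega_L$. There $d,\varepsilon,\vartheta$ vary by factors close to 1 on mesh squares and on the balls $B_x:=B(x,\varepsilon(x))$. For $x\in\Omega_L$ define
$$Sv(x):=\int\eta(z)\,v(x+\varepsilon(x)z)\,dz,\qquad\eta(z):=\tfrac5\pi(1-|z|^2)_+^4.$$
The operator $S$ preserves affine functions, and $|\nabla^k\eta|\le C\eta^{1/2}$ for $k\le2$. For $X\subset\Omega_L$ put $X':=\bigcup_{x\in X}B_x$. Fubini's theorem gives
$$\int_X\vartheta^2Sw\le C\int_{X'}\vartheta^2w\quad\text{for }w\ge0.\tag{4.1}$$

**Lemma 4.1.** *Let $L$ be sufficiently large.*

(i) *If $v\in V$ and $T\subset\Omega_L$, then*
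$$\langle|e_{I_hSv}|^2\rangle_T\le\big\langle(1+C\vartheta^2)S|e_v|^2\big\rangle_T.$$

(ii) *If $v\in V_h$, $x\in\Omega_L$ and $b_x:=e_{Sv}(x)$, then*
$$|b_x|^2+c\,S(|e_v-b_x|^2)(x)\le(1+C\vartheta^2)\,S(P_h|e_v|^2)(x).$$

(iii) *If $\kappa\in C_c^2(\Omega_{2L})$, $|\nabla^k\kappa|\le Cd^{-k}$ for $k=0,1,2$, and $0\le w\in L^1(\Omega)$, then*
$$\Big|\int\kappa\,(Sw-w)\Big|\le C\int_{\{\kappa\ne0\}'}\vartheta^2w.$$

*Proof. Step 1.* The field $z\eta(z)$ is a gradient. Integration by parts therefore gives $\int\eta\,(\nabla v)^Tz\,dz=\int\eta\,(\operatorname{div}v)z\,dz$, with the derivatives of $v$ evaluated at $x+\varepsilon z$. With the same convention, differentiation of $Sv$ yields
$$e_{Sv}(x)=\int\eta(z)\Big[e_v+\nabla\varepsilon(x)\odot\big(2e_vz-(\operatorname{tr}e_v)z\big)\Big]dz.$$
The right side reproduces constant strains. Written as an integral in $y=x+\varepsilon z$, it has a kernel whose $x$-derivatives of order $k\le2$ are bounded by $C\varepsilon^{-2-k}\eta^{1/2}$. Hence for every constant symmetric $b$,
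$$\vartheta^{-1}|e_{Sv}-Se_v|+\varepsilon|\nabla^2Sv|+\varepsilon^2|\nabla^3Sv|\le C\big(S|e_v-b|^2\big)^{1/2}.\tag{4.2}$$

*Step 2.* To prove (i), put $b:=\langle Se_v\rangle_T$ and $\mathcal V^2:=\langle S|e_v-b|^2\rangle_T$. Then $\langle S|e_v|^2\rangle_T=|b|^2+\mathcal V^2$.

On a square, $\langle\nabla(I_hw-w)\rangle_T=0$ for every quadratic polynomial $w$. By the Bramble–Hilbert lemma (cf. [7]), for general $w$ this mean is bounded by $Ch^2\langle|\nabla^3w|^2\rangle_T^{1/2}$. So (4.2) shows that $b':=\langle e_{I_hSv}\rangle_T$ satisfies $|b'-b|\le C\vartheta\mathcal V$. The usual interpolation estimate and (4.2) also give
$$\langle|e_{I_hSv}-b'|^2\rangle_T\le Ch^2\langle|\nabla^2Sv|^2\rangle_T\le C\vartheta\mathcal V^2.$$
Therefore
$$\langle|e_{I_hSv}|^2\rangle_T\le(|b|+C\vartheta\mathcal V)^2+C\vartheta\mathcal V^2\le(1+C\vartheta^2)|b|^2+(\tfrac12+C\vartheta)\mathcal V^2.$$
This implies (i) when $L$ is large.

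*Step 3.* To prove (ii), put $b:=S(P_he_v)(x)$ and $\mathcal V^2:=S(P_h|e_v-b|^2)(x)$. Then $S(P_h|e_v|^2)(x)=|b|^2+\mathcal V^2$. Let $M$ be the piecewise constant function with values $\sup_T|e_v-b|$. Since $e_v$ is affine on each square, $S(M^2)(x)\le C\mathcal V^2$.

Let $\omega:=\partial_1\partial_2v$. This field is piecewise constant and $h|\omega|\le CM$. Since $v$ is continuous, the identities
$$\omega_1=\partial_2(e_v-b)_{11},\qquad\omega_2=\partial_1(e_v-b)_{22}$$
hold in distributions on $\Omega$. On a square with centre $y^T$, the entries of $e_v-P_he_v$ are fixed linear combinations of the functions $(y_j-y_j^T)\omega_i$.

Let $\phi(y):=\varepsilon^{-2}\eta((y-x)/\varepsilon)$, where $\varepsilon=\varepsilon(x)$. Taylor's formula gives
$$\Big|\int_T(y_j-y_j^T)\phi-\frac{h^2}{12}\int_T\partial_j\phi\Big|\le Ch^3\int_T|\nabla^2\phi|.$$
Multiply the expression inside the modulus by $\omega_i$, sum over $T$, and integrate $\int\omega_i\partial_j\phi$ by parts. This yields
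$$|Se_v(x)-b|\le Ch^2\int|\nabla^2\phi|\,M\le Ch^2\varepsilon^{-2}\mathcal V.$$
With (4.2) we obtain $|b_x-b|\le C\vartheta\mathcal V$. Hence $|b_x|^2\le(1+C\vartheta^2)|b|^2+\frac12\mathcal V^2$ and $S(|e_v-b_x|^2)(x)\le C\mathcal V^2$. This proves (ii).

*Step 4.* By Fubini's theorem, $\int\kappa Sw=\int\kappa^*w$, where $\kappa^*$ vanishes outside $\{\kappa\ne0\}'$. On that set,
$$\kappa^*(y)=\int_{|z|<2}\kappa(x)\,\alpha^2\eta(\alpha z)\,dz,\qquad x=y+\varepsilon(y)z,\quad\alpha=\frac{\varepsilon(y)}{\varepsilon(x)}.$$
Here $\kappa(x)=\kappa(y)+\varepsilon(y)z\cdot\nabla\kappa(y)+O(\vartheta^2)$ and $\alpha=1-z\cdot\nabla\varepsilon(y)+O(\vartheta^2)$, and the linear terms are $O(\vartheta)$. So the integrand is the sum of $\kappa(y)\eta(z)$, an odd function of $z$, and $O(\vartheta^2)$. Thus $|\kappa^*-\kappa|\le C\vartheta^2$, which proves (iii). □

## 5. Galerkin approximation and its rate of convergence

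In this section $L$ is a fixed large number, $h$ is sufficiently small, and
$$\mathcal E:=h\Lambda(h)^2.$$

### 5.1. Decomposition of the domain

Jensen's inequality will be used near points of moderate strain. Away from these points the problem is linear.

Let $Z$ be the set of Lebesgue points $y\in\Omega_{4L}$ of $e$ with $|e(y)|\le\gamma+1$. Put
$$Z_j:=\{x\in\Omega:\ \operatorname{dist}(x,Z)<j\,d(x)/20\}\subset\Omega_{3L},\qquad j=1,\dots,5.$$
Define three unions of mesh squares:

* $G$ consists of the squares contained in $Z_4$;
* $H$ consists of the squares not contained in $Z_1$;
* $Y$ consists of the squares not contained in $\Omega_{5L}$, so that $|Y|\le Ch$.

As $L$ is large, $T'\subset G$ for every square $T$ meeting $Z_3$.

Take a Whitney partition of unity subordinate to boundedly overlapping balls $B(x_i,d(x_i)/100)$ (cf. [19, Ch. VI]). Let $\kappa$ be the sum of those members whose supports meet $Z_2$. Then $0\le\kappa\le1$, $\kappa=1$ on $Z_2$, $\operatorname{supp}\kappa\subset Z_3$, and $|\nabla^k\kappa|\le Cd^{-k}$ for $k\le2$. Put
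$$\bar\kappa:=P_h\kappa,\qquad[v]^2:=\int_G\vartheta^2|e_v|^2+\int_H|e_v|^2.$$

Let $m(x):=1+d(x)^{-1}\min_b\|e-b\|_{B(x,d(x))}$. If $t\le d(x)<2t$ and $y\in\Gamma\cap B(x,3t)$, then $m(x)\le1+5o(y,5t)$. Averaging in $y$ gives $\int_{\{t\le d<2t\}}m^2\le CtN(t)^2$. Proposition 3.1 now implies
$$\int_{\{d>h\}}\vartheta^2m^2\le C\sum_{j\ge0}2^{-4j/3}\,2^jh\,\Lambda(h)^2\le C\mathcal E.\tag{5.1}$$

For $x\in Z_5$ choose $y\in Z$ with $|x-y|<d(x)/4$. Lemma 3.1 on $B(y,d(x)/2)$ gives
$$\langle|e|^2\rangle_{B(x,d(x))}\le Cm(x)^2.\tag{5.2}$$
Since $B(x,d(x)/100)\subset Z_5$ for $x\in Z_4$, Fubini's theorem and (5.1) yield
$$\int_G\vartheta^2(1+|e|^2)\le C\mathcal E.\tag{5.3}$$

For $x\in H\setminus Y$, the ball $B(x,d(x)/25)$ lies in $\Omega_{4L}\setminus Z$. On it $|e|>\gamma+1$ and $\varrho=1$ almost everywhere, so $\operatorname{div}e=0$. By (3.1),
$$|\nabla^2u|\le Cm(x)/d(x)\quad\text{in }B(x,d(x)/50).\tag{5.4}$$
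If also $x\in G$, then (5.2) shows that $|e|\le Cm(x)$ in this smaller ball.

**Lemma 5.1.** *For each of the functions $w=W(e)$, $SW(e)$, $\varrho|e|^2$, and for $v\in[H^1_{\rm loc}(\Omega_L)]^2$,*
$$\Big|\int(\kappa-\bar\kappa)w\Big|\le C\mathcal E,\tag{5.5}$$
$$\Big|\int(\kappa-\bar\kappa)\sigma\cdot e_v\Big|\le C\mathcal E+\|e_v\|^2_{G\cap H},\tag{5.6}$$
$$\Big|\int\kappa\,\sigma\cdot e_v\Big|\le C\mathcal E+\|v/\varepsilon\|^2_{Z_3\setminus Z_2}.\tag{5.7}$$

*Proof.* The function $\kappa-\bar\kappa$ has mean zero on each square and is bounded by $Ch/d\le C\vartheta$. It is nonzero only on squares $T\subset G\cap H$ that meet $Z_3$. Thus (5.6) follows from (5.3) and Young's inequality.

In (5.5), the squares in $Y$ contribute at most $C\mathcal E$ by (5.3) and (4.1), because $\vartheta\ge c$ there. On any other such square $T$, (5.4) and the bound following it show that $w$ has oscillation at most $C\vartheta m(x)^2$ for every $x\in T$. These squares contribute at most $C\mathcal E$ by (5.1).

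Finally, equilibrium gives $\int\kappa\sigma\cdot e_v=-\int(\sigma\nabla\kappa)\cdot v$. Since $\nabla\kappa$ vanishes outside $Z_3\setminus Z_2$ and $|\nabla\kappa|\le C\vartheta/\varepsilon$, (5.3) proves (5.7). □

### 5.2. Approximation of the displacement

**Lemma 5.2.** *There is $v_h\in K_h$, equal to $I_hSu$ on the squares contained in $\Omega_{2L}$, such that*
$$[v_h-u]^2+\|(v_h-u)/\varepsilon\|^2_{Z_3\setminus Z_2}+\|(Su-u)/\varepsilon\|^2_{Z_3\setminus Z_2}\le C\mathcal E,\tag{5.8}$$
$$\mathcal R(u-v_h)\le C\mathcal E.\tag{5.9}$$

*Proof. Step 1.* At nodes $A\in\Omega_{2L}$ put $v_h(A):=Su(A)$. At the other interior nodes put $v_h(A):=\langle u\rangle_{B(A,h)}$.

At a boundary node let $\Gamma_A:=\Gamma\cap B(A,h)$. If $A$ is a vertex, keep only one of the two halves of $\Gamma_A$, choosing a clamped or contact half when there is one. Put $v_h(A):=\langle u\rangle_{\Gamma_A}$. For $A\in\overline\Gamma_c$ add the correction $(g(A)-\langle g\rangle_{\Gamma_A})n$, which is $O(h)$. At these nodes
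$$g(A)-v_h(A)\cdot n=\langle g-u\cdot n\rangle_{\Gamma_A}\ge0,\tag{5.10}$$
so $v_h\in K_h$.

*Step 2.* Call a boundary node $A$ *ordinary* if its distance from every vertex exceeds $7Lh$. For such a node put $a:=a_{A,7Lh}$ and $m_A:=1+o(A,7Lh)$. The number of other boundary nodes is bounded. For them put $a:=\langle u\rangle_{Q(A,7Lh)}$ and $m_A:=1+h^{-1}\|\nabla u\|_{Q(A,7Lh)}$. By (3.3) and Proposition 3.1,
$$\sum_Ah^2m_A^2\le C\mathcal E.\tag{5.11}$$

Let $\omega_A:=\Omega\cap B(A,6Lh)$. At the nodes of squares meeting $\omega_A$, the averages from Step 1 reproduce $a$ and use only values in $\overline{Q(A,7Lh)}$. By (3.2), or by the Poincaré and trace inequalities, $|v_h-a|\le Chm_A$ at these nodes. Consequently
$$\|\nabla(v_h-u)\|_{\omega_A}+h^{-1}\|v_h-u\|_{\omega_A}+h^{-1}\|Su-u\|_{\omega_A\cap\Omega_L}\le Chm_A.\tag{5.12}$$
The sets $\omega_A$ cover $Y\cap\Omega$, so (5.11) bounds the contribution of $Y$ to (5.8).

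On $H\setminus Y$, subtract from $u$ its affine Taylor polynomial and use (5.4). This gives
$$|\nabla(v_h-u)|+\varepsilon^{-1}\big(|v_h-u|+|Su-u|\big)\le C\vartheta m,$$
and (5.1) applies. The remaining squares lie in $Z_1$. They enter (5.8) only through $\int\vartheta^2|e_{v_h}-e|^2$, which is bounded by Lemma 4.1(i), (4.1) and (5.3). This proves (5.8).

*Step 3.* Let $\phi_A$ be the nodal basis functions. By (2.4),
$$\mathcal R(u-v_h)=\sum_{A\in\overline\Gamma_c}\mathcal R_A,\qquad\mathcal R_A:=\mathcal R(\phi_A(u-v_h)).$$
If $A$ is not ordinary, then $\|\sigma\|_{\omega_A}\le hm_A$. So (5.12) and the trace inequality give $|\mathcal R_A|\le C(h^2m_A^2+h^{3/2}m_A)\le C\mathcal E$.

Let $A\in\Gamma_c$ be ordinary. Near $A$, regard $n$ as a constant vector and put $p:=-n\cdot e_an$. By (2.2) and (3.2), $\|\sigma-e_a\|_{\omega_A}\le Chm_A$. For scalar $\xi\in H^1(\Omega)$ vanishing outside $B(A,3h)$, Green's formula gives
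$$\Big|\mathcal R(\xi n)-p\int_\Gamma\xi\Big|\le Chm_A\|\nabla\xi\|_\Omega.\tag{5.13}$$

Choose $0\le\phi\le1$, equal to 1 on $B(A,2h)$, supported in $B(A,3h)$, with $|\nabla\phi|\le C/h$. Put
$$\mu:=h^{-1}\int_\Gamma\phi\,(g-u\cdot n)\ge0.$$
Let $\pi$ be the orthogonal projection onto the boundary line through $A$, and define
$$\xi_0:=g(A)-(a\circ\pi)\cdot n,\qquad\xi_1:=g\circ\pi-g(A)-(u-a)\cdot n.$$
On $\Gamma$ near $A$ we have $\xi_0+\xi_1=g-u\cdot n\ge0$. By (3.2), $\|\nabla(\phi\xi_1)\|_\Omega\le Chm_A$ and $\int_\Gamma\phi|\xi_1|\le Ch^2m_A$. Since $\xi_0$ is an affine function of the tangential coordinate,
$$\|\nabla(\phi\xi_0)\|_\Omega\le Ch^{-1}\int_\Gamma\phi|\xi_0|\le C(\mu+hm_A).$$
For $\xi=\phi(\xi_0+\xi_1)$, (2.4) gives $\mathcal R(\xi n)=0$. Hence (5.13) implies
$$|p|\mu\le C_1m_A(\mu+hm_A).\tag{5.14}$$

*Step 4.* If $|p|\le2C_1m_A$, apply (5.13) to $\xi=\phi_A(u-v_h)\cdot n$, for which $\mathcal R(\xi n)=\mathcal R_A$. By (5.12), $\mathcal R_A\le Ch^2m_A^2$.

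If $|p|>2C_1m_A$, then (5.14) gives $|p|\mu\le Chm_A^2$, and (5.13) gives $\mathcal R(\phi_An)\le Ch|p|$. By (5.10),
$$(u-v_h)\cdot n\le g-v_h\cdot n\le\mu+Ch\quad\text{on }\Gamma\cap\operatorname{supp}\phi_A.$$
The positivity in (2.4) yields
$$\mathcal R_A\le(\mu+Ch)\mathcal R(\phi_An)\le Ch^2m_A^2+Ch\,\mathcal R(\phi_An).$$
The numbers $\mathcal R(\phi_An)$ are nonnegative, and their sum over the ordinary contact nodes is at most $\mathcal R(\psi)\le C$. Summation and (5.11) prove (5.9). □

### 5.3. Bounds for the potential energy

**Lemma 5.3.** *The field $v_h$ of Lemma 5.2 satisfies*
$$F_h(v_h)\le\Psi:=\lambda\overline V+\int_\Omega(q_{v_h}-\lambda)_+-\ell(v_h)\le\tilde\Pi+C\mathcal E.$$

*Proof.* The first inequality follows from (2.1). Write $q:=q_{v_h}$ and $v:=v_h-u$. Where $\bar\kappa>0$, Lemma 4.1(i) and Jensen's inequality give
$$(q-\lambda)_+\le P_h\big(SW(e)+C\vartheta^2S|e|^2\big).$$
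By (4.1) and (5.3), and then by (5.5) and Lemma 4.1(iii),
$$\int\bar\kappa(q-\lambda)_+\le\int\bar\kappa\,SW(e)+C\mathcal E\le\int\bar\kappa\,W(e)+C\mathcal E.$$

The squares with $\bar\kappa<1$ lie in $H$, and $|e|>\gamma+1$ on $H\setminus Y$. Since $(q-\lambda)_+\le P_hW(e_{v_h})$, (2.3) and (5.8) give
$$\int(1-\bar\kappa)(q-\lambda)_+\le\int(1-\bar\kappa)\big(W(e)+\sigma\cdot e_v\big)+C\mathcal E.$$
Moreover, $|\int\bar\kappa\,\sigma\cdot e_v|\le C\mathcal E$ by (5.6)–(5.8). Adding these estimates gives $\Psi\le\tilde\Pi+\mathcal R(u-v_h)+C\mathcal E$. Now use (5.9). □

The strain in the void need not be unique, so its error is measured with the weight
$$\varrho_*(x):=\inf_{0<r<d(x)}\langle\tilde\varrho\rangle_{B(x,r)}.\tag{5.15}$$
This weight does not depend on $h$, and $\varrho_*\le\tilde\varrho$ almost everywhere. It is positive at every Lebesgue point where $\tilde\varrho>0$. If $\tilde\varrho$ is bounded away from zero on an open set, then so is $\varrho_*$ on its compact subsets.

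**Lemma 5.4.** *Let $w_h\in K_h$ with $\|w_h\|_V\le C$, and put $\mathcal E':=\mathcal E+[w_h-u]^2$. Then*
$$F_h(w_h)\ge\tilde\Pi+c\int_\Omega\varrho_*|e_{w_h}-e|^2-C\mathcal E'.$$

*Proof. Step 1.* Write $v:=w_h-u$ and $q:=q_{w_h}$. By (5.3), $\int_G\vartheta^2q\le C\mathcal E'$. Let $\mu\le C$ attain the minimum in (2.1). Lemma 4.1(iii) gives
$$\int\kappa(q-\mu)_+\ge\int\kappa\,S\big((q-\mu)_+\big)-C\mathcal E'\ge\int\kappa\varrho\,(Sq-\mu)-C\mathcal E'.$$
Also $(1-\kappa)(q-\mu)_+\ge(1-\kappa)(q-\mu)$. Since $(1-\kappa)(1-\varrho)=0$ outside $Y$, we have $\int(\kappa\varrho+1-\kappa)\le\overline V+Ch$. Therefore
$$F_h(w_h)+\ell(w_h)\ge\int\kappa\varrho\,Sq+\int(1-\kappa)q-C\mathcal E'.\tag{5.16}$$

*Step 2.* We have $\frac12|e_{w_h}|^2\ge\frac12\varrho|e|^2+\sigma\cdot e_v$. Hence, by (5.5) and (5.6),
$$\int(1-\kappa)q=\frac12\int(1-\bar\kappa)|e_{w_h}|^2\ge\int(1-\kappa)\big(\tfrac12\varrho|e|^2+\sigma\cdot e_v\big)-C\mathcal E'.$$
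In the first integral of (5.16), use Lemma 4.1(ii) and expand $|e_{Sw_h}|^2$ about $e$. With (4.1) this gives
$$\int\kappa\varrho\,Sq\ge\int\kappa\big(\tfrac12\varrho|e|^2+\sigma\cdot e_{Sw_h-u}\big)+c\,\mathcal D-C\mathcal E',$$
where
$$\mathcal D:=\int\kappa(x)\varrho(x)\,S\big(|e_{w_h}-e(x)|^2\big)(x)\,dx.$$
Thus
$$F_h(w_h)\ge\tilde\Pi-\mathcal R(v)+\int\kappa\,\sigma\cdot e_{Sw_h-w_h}+c\,\mathcal D-C\mathcal E'.\tag{5.17}$$
Since $w_h\cdot n\le g+Ch$ on $\Gamma_c$, (2.4) gives $\mathcal R(v)\le Ch$.

*Step 3.* Cover $Z_3\setminus Z_2$ by balls $B=B(x,d(x)/200)$ centred in that set, whose doubles $2B$ have bounded overlap. The doubles miss $Z_1$, so they lie in $H$. For a suitable infinitesimal rigid motion $a$,
$$\|(Sv-v)/\varepsilon\|_B\le C\|\nabla(v-a)\|_{2B}\le C\|e_v\|_{2B}.$$
The first inequality follows from $Sa=a$ by integration along the segments $[x,x+\varepsilon(x)z]$, and the second is Korn's inequality. As $Sw_h-w_h=(Sv-v)+(Su-u)$, (5.7) and (5.8) bound the modulus of the integral in (5.17) by $C\mathcal E'$.

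*Step 4.* Cover $Z_1$ by balls $B=B(x_0,\varepsilon(x_0)/8)$ centred in $Z_1$, whose doubles have bounded overlap. For $x,y\in2B$ we have $\kappa(x)=1$, and the kernel of $S$ at $(x,y)$ is at least $c/|2B|$. With $b:=\langle e_{w_h}\rangle_{2B}$, the contribution of $2B$ to $\mathcal D$ is therefore at least
$$c\int_{2B}\varrho(x)\big\langle|e_{w_h}-e(x)|^2\big\rangle_{2B}\,dx=c\int_{2B}\varrho|e-b|^2+c\langle\varrho\rangle_{2B}\|e_{w_h}-b\|_{2B}^2.$$
On $B$ we have $\varrho_*\le\min\{\varrho,4\langle\varrho\rangle_{2B}\}$. Hence $\int_{Z_1}\varrho_*|e_v|^2\le C\mathcal D$. The integral over $\Omega\setminus Z_1\subset H$ is at most $[v]^2$. With (5.17) this proves the lemma. □

### 5.4. Error of the solutions of the discretized problem

**Theorem 5.1.** *Let Assumption A hold. Let $(\tilde\varrho,\tilde u)$ be any solution of (1.1), and let $(\tilde\varrho_h,\tilde u_h)$ be any discrete solution from Sec. 1.2. Let $\varrho_*$ be the weight (5.15). Then*
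$$|\Pi(\tilde\varrho_h,\tilde u_h)-\Pi(\tilde\varrho,\tilde u)|+\int_\Omega\varrho_*|e_{\tilde u_h}-e_{\tilde u}|^2\le Ch\Lambda(h)^2,$$
*where $C$ depends only on the data. The right side is $Ch$ if $f\in H^s$ on each loaded edge for some $s>0$. It is at most $Ch(1+|\log h|)$ for every $f\in[L^2(\Gamma_f)]^2$.*

*Proof.* The left side is bounded, so it suffices to consider small $h$.

*Step 1.* Take $v_h$ and $\Psi$ from Lemmas 5.2 and 5.3. Coercivity of $F_h$ gives $\|v_h\|_V\le C$. Put $q:=q_{v_h}$ and $\Delta:=\Psi-\tilde\Pi_h\ge0$. Split $\Delta$ into $\Psi-\Pi(\tilde\varrho_h,v_h)$ and $\Pi(\tilde\varrho_h,v_h)-\tilde\Pi_h$. The volume constraint bounds the first part from below, and the minimality of $\tilde u_h$ bounds the second:
$$\Delta\ge\int(1-\tilde\varrho_h)(q-\lambda)_++\frac12\int\tilde\varrho_h|e_{\tilde u_h-v_h}|^2.\tag{5.18}$$

This controls $e_{\tilde u_h-v_h}$ on the squares with $\tilde\varrho_h\ge1/2$. On the other squares, (2.2) gives
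$$P_h|e_{\tilde u_h-v_h}|^2\le4(q-\lambda)_++C,$$
and the first term is controlled by (5.18). For the constant term use $|Y|+\int_G\vartheta^2\le C\mathcal E$. On $H\setminus Y$, where $|e|>\gamma+1$, use also
$$1\le8(q-\lambda)_++4P_h|e_{v_h}-e|^2.$$
Together with (5.8), these estimates give
$$[\tilde u_h-v_h]^2\le C(\mathcal E+\Delta).\tag{5.19}$$

*Step 2.* For $0<t\le1$ let $w_h:=v_h+t(\tilde u_h-v_h)\in K_h$. Convexity and Lemma 5.3 give
$$F_h(w_h)\le\Psi-t\Delta\le\tilde\Pi+C\mathcal E-t\Delta.$$
Lemma 5.4, (5.8) and (5.19) give
$$F_h(w_h)\ge\tilde\Pi-C\mathcal E-C_2t^2\Delta.$$
Fixing $t$ with $C_2t\le1/2$, we obtain $\Delta\le C\mathcal E$.

*Step 3.* Now (5.8) and (5.19) yield $[\tilde u_h-u]^2\le C\mathcal E$. Lemma 5.4 with $w_h=\tilde u_h$ and Lemma 5.3 give
$$\tilde\Pi+c\int_\Omega\varrho_*|e_{\tilde u_h}-e|^2-C\mathcal E\le\tilde\Pi_h\le\tilde\Pi+C\mathcal E.$$
This is the assertion. □

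## 6. Examples

The first example attains the order $h$ and shows that the power of the logarithm cannot be lowered. Its volume bound is not restrictive. The second shows that the power of $h$ cannot be raised even when the volume bound is restrictive and the optimal displacement is affine. In both, $\Gamma_c=\emptyset$.

### 6.1. End of a clamped segment

**Proposition 6.1.** *Let $\Omega=(-1,1)\times(0,1)$, $\Gamma_0=(0,1)\times\{0\}$ and $\overline V=2$. For each $0\le\beta<1/2$ there is $f\in[L^2(\Gamma_f)]^2$, smooth on each loaded edge if $\beta=0$, such that (1.1) has a solution with $\tilde\varrho=1$ and, for small $h$,*
$$\tilde\Pi_h-\tilde\Pi=\tfrac12\|e_{\tilde u_h}-e_{\tilde u}\|_\Omega^2\ge ch|\log h|^{2\beta}.$$

*Proof.* We modify the classical singularity of a bonded punch (cf. [12]). In the disc $|z|<2$ cut along the nonpositive real axis, let
$$\varphi'(z)=z^\alpha\big(\log(4/z)\big)^\beta,\qquad\alpha=-\frac12-i\frac{\log3}{2\pi}.$$
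With $z=x_1+ix_2$ define
$$u_1+iu_2:=3\varphi(z)-3\varphi(\bar z)-(z-\bar z)\overline{\varphi'(z)}.$$
Then $u\in V$. Differentiation gives $\operatorname{div}e_u=0$, $\operatorname{tr}e_u=4\operatorname{Re}\varphi'$, and
$$(e_u)_{22}-i(e_u)_{12}=\varphi'(z)+3\varphi'(\bar z)+(z-\bar z)\overline{\varphi''(z)}.$$

Put $f:=e_un$ on $\Gamma_f$. Since $\exp(2\pi i\alpha)=-3$, on the negative real axis
$$|f|\le C\beta|x_1|^{-1/2}\big(\log(4/|x_1|)\big)^{\beta-1}.$$
This is square integrable, and it vanishes for $\beta=0$. On the other loaded edges $f$ is smooth.

Fields vanishing near the origin are dense in $V$, so $u$ minimizes $\Pi(1,\cdot)$. As $\overline V=|\Omega|$, the pair $(1,u)$ solves (1.1) and $F_h=\Pi(1,\cdot)$. This gives the asserted equality.

On $(0,h)^2$ the function $\operatorname{tr}e_{\tilde u_h}$ is affine. On the other hand, in $L^2((0,1)^2)$,
$$h^{1/2}|\log h|^{-\beta}\operatorname{tr}e_u(hz)=4\operatorname{Re}(\omega_hz^\alpha)+o(1),\qquad|\omega_h|=1.$$
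By compactness, the distance of $\operatorname{Re}(\omega z^\alpha)$ from the affine functions has a positive lower bound for $|\omega|=1$. Scaling back proves the inequality. □

### 6.2. A sheet in tension

**Proposition 6.2.** *Let $\Omega=(0,1)^2$, $\Gamma_0=\{0\}\times(0,1)$ and $\overline V=1/2$. For each $0<\alpha<1$ there is a traction, belonging to $H^s$ on each loaded edge for all $s<\alpha$, such that*
$$\tilde\Pi-\tilde\Pi_h\ge ch^{1+2\alpha}\quad\text{for }h=2^{-k},\ k\ge1.$$

*Proof.* Let
$$\phi(x_2):=\frac12+c_0\sum_{j\ge1}2^{-j\alpha}\cos(2^j\pi x_2),$$
with $c_0>0$ so small that $1/4\le\phi\le3/4$. This function is $\alpha$-Hölder continuous. Put $f=(\phi,0)$ on the right edge and $f=0$ on the horizontal edges. Then $\tilde u=(x_1,0)$ and $\tilde\varrho=\phi(x_2)$ solve (1.1), with $\tilde\Pi=-1/4$.

Let $\chi(x_1)$ be the one-dimensional nodal basis function at $x_1=1$. Let $w$ be the piecewise affine function with $w(jh)=(-1)^j$, that is,
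$$w(x_2)=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}l^{-2}\cos(l\pi x_2/h).$$
The field $v:=(\chi w,0)\in V_h$ satisfies
$$P_h(e_v)_{11}=0,\qquad\|e_v\|^2_\Omega\le C/h,\qquad\ell(v)=4\pi^{-2}c_0h^\alpha.$$
Hence $P_h|e_{\tilde u+tv}|^2=1+t^2P_h|e_v|^2$, and for $t>0$,
$$\tilde\Pi_h\le F_h(\tilde u+tv)\le\tilde\Pi+Ct^2/h-ct\,h^\alpha.$$
Take for $t$ a small multiple of $h^{1+\alpha}$. □
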